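# A Sampling Theorem for Time-Varying Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under white observation noise, Time-Varying Bayesian Optimization (TVBO) has linear regret whenever the temporal spectrum of the objective has a continuous part. Is this due to the objective or to the noise? We answer with a sampling theorem. Each region of the domain has a *Landau rate*: the number of degrees of freedom per step that can be seen only from that region. We prove that no-regret requires every closed region to contain the maximizer at least as often as its Landau rate. On finite domains this condition is also sufficient, off one critical line, and we give the corresponding exact criterion on compact domains. The theorem covers a large class of non-separable kernels, arbitrary measurable frequency bands and coloured noise. For an objective with cutoff frequency $\tau$ observed exactly on a grid, the critical sampling frequency is $2\tau/p^*_{\min}$, where $p^*_{\min}$ is the smallest probability that a point is optimal. Below it, every algorithm has linear regret. Above it, Thompson sampling makes finitely many mistakes.

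## 1 Introduction

A TVBO algorithm follows the maximizer of a black box $f(x,t)$ with a Gaussian process prior, using one query every $\Delta$ units of time (Bogunovic et al., 2016). Sublinear regret is possible when the objective eventually stops varying (Zhou and Shroff, 2021). Under persistent Markov drift, the available bounds are linear in the horizon (Bogunovic et al., 2016; Mandl and Kekkonen, 2026).

Bardou and Thiran (2025) found the dividing line for separable kernels and white noise. Almost-periodic, or *rhythmic*, objectives can be tracked under mild conditions, while any continuous part in the temporal spectrum forces linear regret. They point out that their lower bound needs the noise, since an oversampled band-limited signal is determined by its exact past. This leaves a question open. An optimizer does not see the whole past: it sees one location per step, and to have low regret it must choose locations that are nearly optimal. Is that enough data?

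Consider two objectives on three points, observed exactly, with the same sinc temporal kernel. In the first, the points are independent. In the second, they are equally spaced under an RBF kernel with neighbour correlation $0.9$. Both can be reconstructed by cycling through the points at three times the Nyquist rate. We show that the first can be optimized without regret above that same rate, but the second only above about $8.2$ times the Nyquist rate. The reason is that its middle point is optimal only $12.2\%$ of the time.

In general, we attach a Landau rate $D(B)$ to every region $B$ of the domain $\mathcal S$ (Definition 2.3). On a finite domain, the criterion for no-regret is
$$\mathbb P[x^*_t\in B]\ \ge\ D(B)\qquad\text{for every }B\subseteq\mathcal S. \tag{1}$$
Our contributions are the following.

1. **Lower bound.** Condition (1) is necessary, with no separability assumption (Theorem 3.1). White noise alone has $D(\mathcal S)=1$, so the linear regret found by Bardou and Thiran is the case $B=\mathcal S$.
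2. **Prediction from random samples.** A stationary sampling pattern with trivial tail predicts its next observation exactly once it exceeds the Landau rates, for any measurable frequency band (Proposition 4.1).
3. **Upper bound.** Posterior sampling produces enough samples in closed loop. This gives a necessary and sufficient condition on every compact domain. The same condition decides whether the regret slope under white noise vanishes with the noise level (Theorem 4.3).
4. **Bounded regret.** For band-limited objectives on a grid, the optimal regret drops from $\Theta(n)$ to $\mathcal O(1)$ at an explicit sampling frequency (Theorem 5.2).

To our knowledge, these are the first no-regret guarantees for Gaussian objectives with a continuous temporal spectrum. Table 1 lists some special cases.

**Table 1.** Separable kernels whose sampled temporal spectrum has a density, positive exactly on a set $E$ of normalized measure $b>0$. The line $D(\mathcal S)=1$ is excluded.

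| Domain and spatial kernel | Noise | No-regret is possible |
|---|---|---|
| Any, non-constant kernel | White | Never (Bardou and Thiran, 2025) |
| $[0,1]^d$, RBF or Matérn | None | Never |
| $K$ points, nonsingular kernel | None | iff $b\le p^*_{\min}$ |
| $K$ points, nonsingular kernel | Any density, on a band $E_0$ | iff $b\le p^*_{\min}$ and $Kb+\lambda(E_0\setminus E)<1$ |
| Finite, linear with features $\phi$ spanning $\mathbb R^m$ | None | iff $\mathbb P[\phi(x^*_t)\notin L]\ge b\operatorname{codim}L$ for all subspaces $L$ |

## 2 Background and Core Assumptions

### 2.1 Time-Varying Bayesian Optimization

**Observations.** The domain $\mathcal S$ is a compact metric space, possibly finite. Time $t\in\mathbb Z$ is counted in sampling periods, and $f_t=f(\cdot,t)$. An algorithm chooses $x_t$ from the data $\mathcal D_{t-1}=(x_s,y_s)_{1\le s<t}$ and an independent random seed. It then observes $y_t=f(x_t,t)$.

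This model includes noise. Adding a stationary Gaussian sequence $\epsilon_t$ to $f(x,t)$ changes neither the maximizers nor the regret, so we treat the noise as a spatially constant component of $f$. Given the data, $f$ is Gaussian, with mean $\mu_{t-1}$ and variance $\sigma^2_{t-1}$ computed as if the realized design were deterministic.

**Asymptotic performance.** Let $r_t=\max f_t-f(x_t,t)$ and $R_n=\sum_{t\le n}r_t$. The *regret slope* $\mathfrak s$ is the infimum of $\mathbb E[R_n]/n$ over all $n$ and all algorithms. We call $f$ *trackable* if $\mathfrak s=0$.

If $f$ is not trackable, every algorithm has $\mathbb E[R_n]\ge\mathfrak sn$ for all $n$. If it is, a single algorithm has $\mathbb E[R_n]=o(n)$: run better and better finite-horizon algorithms, restarting each often enough that the next horizon is negligible.

We write $\mathfrak s(\sigma_0)$ for the slope after white noise of variance $\sigma_0^2$ is added. It is nondecreasing in $\sigma_0$, since an algorithm can add noise itself.

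### 2.2 Core Assumptions

Let $\lambda=d\theta/2\pi$ be the uniform measure on the circle of frequencies.

**Assumption 2.1 (Objective).** The process $f$ is centered and Gaussian, with continuous slices, and $\operatorname{Var}[f(x,0)-f(x',0)]>0$ for $x\ne x'$. Its covariance is
$$\operatorname{Cov}\big(f(x,t),f(x',t')\big)=\int e^{\mathrm i(t-t')\theta}k_\theta(x,x')\,\lambda(d\theta)+k^{\mathrm r}(x,x',t-t').$$
Here $k_\theta$ is a continuous Hermitian positive semidefinite kernel, measurable in $\theta$, with $k_{-\theta}=\overline{k_\theta}$. The *rhythmic part* $k^{\mathrm r}$ is a stationary covariance with singular spectral measure.

The maximizer $x^*_t$ is then almost surely unique (Kim and Pollard, 1990, Lemma 2.6). We denote its law by $p^*$. Let $W(\theta)$ be the complex reproducing kernel Hilbert space of $k_\theta$. On a finite domain, this is the range of the matrix $k_\theta$.

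**Assumption 2.2 (Finitely many spatial patterns).** As a set of functions, $W(\theta)$ takes finitely many values.

This holds for every finite sum of separable kernels. On a finite grid it also holds for every stationary space-time kernel with a spectral density, because $k_\theta$ is then either zero or nonsingular. Adding independent stationary noise preserves it.

### 2.3 Spectral View of a Region

**Definition 2.3 (Landau rate).** For a Borel set $B\subseteq\mathcal S$, let
$$W_B(\theta)=\{w\in W(\theta):w=0\text{ outside }B\},\qquad D(B)=\int\dim W_B(\theta)\,\lambda(d\theta).$$
The *sampling region* $\mathcal R$ is the set of probability measures $q$ with $q(B)\ge D(B)$ for all Borel $B$. Its weak closure is $\overline{\mathcal R}$. For finite $G\subseteq\mathcal S$, $D_G$ is the Landau rate of $f$ restricted to $G$.

On a finite domain, $D(\mathcal S)$ is the information dimension rate of Geiger and Koch (2019), and $\mathcal R$ is a closed polytope of the type found by Slepian and Wolf (1973). Such inequalities are known to be necessary for reconstructing signals from fixed sampling sets (Landau, 1967; Venkataramani and Bresler, 2004). In TVBO the sampling set is dictated by the objective, and it must be chosen causally.

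## 3 Rarely Optimal Regions Force Linear Regret

**Theorem 3.1.** *Let Assumption 2.1 hold and let $f$ be trackable.*

*(i) $p^*(B)\ge D(B)$ for every closed $B$.*

*(ii) If Assumption 2.2 holds and $D(\mathcal S)<1$, then $p^*\in\overline{\mathcal R}$.*

The proof is in Appendix B. Low regret forces small posterior variances. Small variances require about $nD(B)$ queries in $B$. Finally, low regret forces the queries to be distributed like the maximizer.

**Corollary 3.2.** *Let the kernel be $k_Sk_T$, where the spectral measure of $k_T$ has a nonzero absolutely continuous part. Every algorithm has linear regret if (a) white noise is added and $k_S$ is not constant, or (b) $k_S$ has infinite rank.*

Indeed, in case (a), $\dim W(\theta)\ge1$ everywhere and $\dim W(\theta)\ge2$ on a set of positive measure, so $D(\mathcal S)>1$. In case (b), $D(\mathcal S)=\infty$.

**Relation to existing lower bounds.** Case (a) recovers the linear expected regret of Bardou and Thiran (2025). Case (b) shows that for RBF and Matérn kernels on a cube, their conclusion holds without any noise.

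## 4 Frequently Optimal Regions Can Be Tracked

Counting samples does not prove the converse. A periodic pattern can have high density and still miss part of a signal through aliasing. Moreover, prediction uses only the past, and the algorithm's errors change its own sampling pattern. We therefore start from an inequality that holds for *every* stationary pattern.

Let $G\subseteq\mathcal S$ be finite. For a deterministic sequence $a\in G^{\mathbb Z}$, put
$$V(a)=\operatorname{Var}\big[f(a_0,0)\mid f(a_s,s),\ s<0\big].$$

**Proposition 4.1 (Blind-set inequality).** *Let Assumptions 2.1 and 2.2 hold. Let $a$ be a stationary $G$-valued process, with tail $\mathcal T=\bigcap_u\sigma(a_s:s<u)$. Let $\eta>0$, and let $\nu$ be a measure on $G$ with $\nu(B)\ge D_G(B)$ for all $B\subseteq G$. There is a $\mathcal T$-measurable random set $\mathcal B_0\subseteq G$, empty if $D_G(G)=0$, such that*

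*(i) $V(a)=0$ almost surely on $\{a_0\notin\mathcal B_0\}$;*

*(ii) $\mathbb P[a_0\in\mathcal B_0]\le\mathbb E\big[\nu(\mathcal B_0)+\eta|\mathcal B_0|\big]$.*

Thus the points that cannot be predicted lie in a *blind set* fixed by the remote past, and this set cannot be visited more often than the Landau rates allow. If the tail is trivial and $\mathbb P[a_0\in B]>D_G(B)$ for all nonempty $B$, the blind set must be empty for small $\eta$. Olevskii and Ulanovskii (2008) constructed special two-sided uniqueness sets for measurable spectra. Here the pattern is one-sided and is not ours to design.

A *rule* on $G$ is a measurable map $M$ from $\mathbb R^G$ to probability vectors on $G$. It describes a player who sees $f_t$ on $G$ before choosing. Its query law and loss are
$$q_M(x)=\mathbb E[M_x(f_0)],\qquad \operatorname{loss}(M)=\mathbb E\Big[\max f_0-\sum_{x\in G}M_x(f_0)f(x,0)\Big].$$
*Posterior sampling for $M$* draws $x_t=x$ with probability $\mathbb E[M_x(f_t)\mid\mathcal D_{t-1}]$. When $M$ picks the maximizer, this is Thompson sampling. Probability matching to other targets was studied by Min and Russo (2023).

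**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold. Suppose that $k^{\mathrm r}=0$ and $q_M(B)>D_G(B)$ for all nonempty $B\subseteq G$, or else that $D_G(G)=0$. Then posterior sampling for $M$ satisfies*
$$\limsup_{n\to\infty}\mathbb E[R_n]/n\le\operatorname{loss}(M).$$
*This remains true if the run of length $n$ has added white noise of known variance $\varsigma_n^2\to0$.*

Together with Theorem 3.1, this gives our main result. Both upper bounds are proved in Appendix D.

**Theorem 4.3 (Sampling theorem).** *Let Assumptions 2.1 and 2.2 hold, with $k^{\mathrm r}=0$ and $D(\mathcal S)\ne1$. The following are equivalent:*

*(a) $f$ is trackable;*

*(b) $p^*\in\overline{\mathcal R}$;*

*(c) $\mathfrak s(\sigma_0)\to0$ as $\sigma_0\to0$.*

*On a finite domain, (b) is condition (1). If (1) is strict for all nonempty $B$, Thompson sampling is no-regret.*

The closure matters only on infinite domains, where a query can be moved slightly at negligible cost.

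**Relation to existing upper bounds.** In the trackable phase, the variation budget grows linearly and the information rate of Bardou and Thiran is positive at every noise level. On a finite domain, the maximizer also has positive entropy rate, so the entropy-rate bound of Min and Russo (2023) is linear. No-regret arises because the moving optimum explores for free, much as diverse contexts do in Bastani et al. (2021).

**The critical line.** When $D(\mathcal S)=1$, the pair $(D,p^*)$ does not determine the answer. Take $\mathcal S=\{\pm1\}$ and $f(x,t)=xg_t$, where $g$ has spectral density $s>0$ almost everywhere. Every query reveals $g_t$. By the Kolmogorov–Szegő formula, $f$ is trackable exactly when $\int\log s\,d\lambda=-\infty$.

**On Assumption 2.2.** It cannot be dropped. Take $f(1,t)=g_t$ and $f(2,t)=g_{t-1}$, where $g$ has a flat spectrum on $[-\pi b,\pi b]$ with $b<1$. Then $D(\{1\})=D(\{2\})=0$ and $D(\mathcal S)=b$, so (1) holds strictly. However, the maximizer reads each local maximum of $g$ twice. For $b$ near $1$, a no-regret algorithm would therefore see only about $2n/3<bn$ distinct values. This contradicts the rank count in Appendix B, Step 2.

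## 5 The Nyquist Rate of a Grid

Let $\mathcal S$ have $K\ge2$ points and let the kernel be $k_Sk_T$, a product of correlation functions with $k_S$ nonsingular. Observations are exact. As in Bardou and Thiran (2025), the spectrum of $k_T$ consists of a density and Dirac deltas. Let $s_\Delta$ be the density part after sampling, and put
$$b=\lambda\{s_\Delta>0\},\qquad p^*_{\min}=\min_xp^*(x).$$
Then $D(B)=b|B|$. The next two results are proved in Appendix E.

**Corollary 5.1.**

*(i) If $b=0$, then $f$ is trackable.*

*(ii) If there are no Dirac deltas and $Kb\ne1$, then $f$ is trackable if and only if $b\le p^*_{\min}$.*

*(iii) If $b>0$, there is a Dirac delta and $K\ge3$, then $f$ is not trackable.*

By (iii), the sum of two trackable objectives can be untrackable. A large rhythmic component can keep a point from being optimal often enough.

**Theorem 5.2.** *Let $k_T$ have a bounded spectral density that is positive almost everywhere on $[-\tau,\tau]$ and zero elsewhere, as for the sinc and sinc² kernels. Frequencies are in cycles per unit of time.*

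*(i) If $1/\Delta<2\tau/p^*_{\min}$, every algorithm has $\mathbb E[R_n]\in\Theta(n)$.*

*(ii) If $1/\Delta>2\tau/p^*_{\min}$, Thompson sampling has $\mathbb E[r_n]\le Ce^{-c\sqrt n}$ for some $C,c>0$. Hence $\sup_n\mathbb E[R_n]<\infty$, and almost surely $x_n=x^*_n$ for all large $n$.*

In the example of Section 1, the two gaps between the middle point and its neighbours have correlation $\varrho=(1-1.8+0.9^4)/0.2$. So $p^*_{\min}=\frac14+\frac{\arcsin\varrho}{2\pi}\approx0.122$.

## 6 Conclusion

Each query supplies one degree of freedom, and low regret dictates where it is spent. Off the critical line, the objectives of Theorem 4.3 can be tracked exactly when this allocation meets the Landau rate of every region. White noise consumes the entire supply, which explains why it leaves no room for a continuous spectrum.

Several cases remain open: the line $D(\mathcal S)=1$, kernels for which $W(\theta)$ varies continuously, and general mixtures with a rhythmic part. Theorem 4.3 also gives no rate, either in $n$ or in $\sigma_0$.

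## Appendix A. Spectral Background

Let $k^B_\theta$ be the reproducing kernel of the closed subspace $W_B(\theta)$. It is the limit of the Schur complements of $k_\theta$ with respect to finite sets increasing to a dense subset of $\mathcal S\setminus B$. Hence it is measurable in $\theta$ and $k^B_{-\theta}=\overline{k^B_\theta}$. Also, $k_\theta-k^B_\theta$ is positive semidefinite, and $k^B_\theta(x,x)=0$ for $x\notin B$.

For finite $Z\subseteq\mathcal S$ and $\eta>0$, define
$$D_{Z,\eta}(B)=\int\#\{\text{eigenvalues of }k^B_\theta(Z,Z)\text{ that are }\ge\eta\}\,\lambda(d\theta).$$
Letting $\eta$ decrease to $0$ and $Z$ increase to a dense set, monotone convergence gives
$$\sup_{Z,\eta}D_{Z,\eta}(B)=D(B).\tag{2}$$

**Lemma A.1.** *Let Assumption 2.2 hold and $D(\mathcal S)<1$. There are a finite set $Z$ and a probability measure $q^\circ$ with support $Z$ such that:*

*(i) $D_{Z,\eta}(B)\to D(B)$ as $\eta\to0$, uniformly in $B$.*

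*(ii) For each $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. If $D(B)>0$ and a probability measure $q$ has $q(B)\ge D(B)-\delta$, then $(1-\varepsilon)q(B)+\varepsilon q^\circ(B)>D(B)$. The same $\delta$ works for $D_G$, for every finite $G\supseteq Z$.*

*Proof.* Discard the values of $W$ taken on null sets. The remaining values are finite-dimensional. Let $\mathcal F$ be their sum and $m=\dim\mathcal F$. The case $m=0$ is trivial. Otherwise choose $Z=\{z_1,\dots,z_m\}$ so that restriction to $Z$ is injective on $\mathcal F$.

(i) Suppose $k_\theta(Z,Z)$ has no eigenvalue in $(0,\eta)$. Then $\sum_z|w(z)|^2\ge\eta\|w\|^2_{W(\theta)}$ on $W(\theta)$, hence on $W_B(\theta)$. So $k^B_\theta(Z,Z)$ has $\dim W_B(\theta)$ eigenvalues at least $\eta$. The remaining $\theta$ form a set that does not depend on $B$, has measure tending to $0$, and carries integrands bounded by $m$.

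(ii) Call $i$ a *pivot* of a subspace of $\mathbb C^Z$ if it is the first nonzero coordinate of one of its vectors. The number of pivots is the dimension. Put $\nu(z_i)=\lambda\{\theta:i\text{ is a pivot of }W(\theta)\}$, so that $\nu(Z)=D(\mathcal S)$.

The pivots of $\{w\in W(\theta):w=0\text{ on }Z\setminus B\}$ are pivots of $W(\theta)$ and index points of $B$. Therefore $\nu(B)\ge D(B)$, and likewise $\nu(B)\ge D_G(B)$. Choose $c>1$ with $cD(\mathcal S)<1$, and set
$$q^\circ=c\nu+(1-cD(\mathcal S))\operatorname{Unif}(Z).$$
Then $(1-\varepsilon)q(B)+\varepsilon q^\circ(B)\ge D(B)-\delta+\varepsilon(c-1)D(B)$. All positive values of $D$ and $D_G$ are at least the smallest measure $\delta_0>0$ of a level set of $W$. Take $\delta<\varepsilon(c-1)\delta_0$. ∎

## Appendix B. Proof of the Lower Regret Bound

Fix an algorithm with $\mathbb E[R_n]=o(n)$. Let $N_n(B)$ be its number of queries in $B$ up to time $n$, and let $q_n=\mathbb E[N_n]/n$. Let $\mathcal G_t$ be generated by $\mathcal D_{t-1}$ and the seed.

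**Step 1 (Low regret forces small variances).** This step adapts the Gaussian argument of Bardou and Thiran (2025). Fix $z\in\mathcal S$. Given $\mathcal G_t$, the gap $f(z,t)-f(x_t,t)$ is Gaussian, with mean $m_t$ and variance $u_t(z)$. We have
$$\mathbb E|m_t|\le2\,\mathbb E\|f_0\|_\infty,\qquad u_t(z)\le\bar u:=4\max_x\operatorname{Var}f(x,0).$$
The regret $r_t$ is at least the positive part of the gap. So on $\{u_t(z)\ge\alpha,\ |m_t|\le L\}$,
$$\mathbb E[r_t\mid\mathcal G_t]\ge\psi:=\mathbb E(\sqrt\alpha\,\xi-L)_+>0,\qquad\xi\sim\mathcal N(0,1).$$
It follows that $\mathbb E[u_t(z)]\le\alpha+\bar u\,(2\,\mathbb E\|f_0\|_\infty/L+\mathbb E[r_t]/\psi)$. Average over $t$, let $n\to\infty$, and then let $\alpha\to0$ and $L\to\infty$. This gives
$$\frac1n\sum_{t\le n}\mathbb E[u_t(z)]\to0.\tag{3}$$

**Step 2 (Small variances require queries).** We show that, for all $B$, $Z$ and $\eta$,
$$\sum_{t\le n}\sum_{z\in Z}u_t(z)\ge\eta\big(nD_{Z,\eta}(B)-N_n(B)\big).\tag{4}$$
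Both sides depend only on the design, so we fix it. In law, $f=g+g'$ with $g,g'$ independent and $g$ of spectral density $k^B_\theta$. Since $f(x_t,t)=y_t$, and conditioning reduces Gaussian variances,
$$u_t(z)\ge\operatorname{Var}[f(z,t)\mid y_1,\dots,y_n]\ge\operatorname{Var}[g(z,t)\mid g(x_s,s),\ s\le n].$$

Let $\Sigma$ be the covariance matrix of $g$ on $Z\times[n]$. Because $g$ vanishes outside $B$, its conditional covariance is $\Sigma-\Sigma'\succeq0$ with $\operatorname{rank}\Sigma'\le N_n(B)$.

Let $A$ be the block Toeplitz matrix whose symbol is the spectral projection of $k^B_\theta(Z,Z)$ on $[\eta,\infty)$. Then $0\preceq A\preceq I$, $\Sigma\succeq\eta A$ and $\operatorname{tr}A=nD_{Z,\eta}(B)$. With $\Pi$ the projection on $\ker\Sigma'$,
$$\operatorname{tr}(\Sigma-\Sigma')\ge\operatorname{tr}(\Pi\Sigma\Pi)\ge\eta\operatorname{tr}(\Pi A)\ge\eta(\operatorname{tr}A-\operatorname{rank}\Sigma').$$
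This proves (4). By (2), (3) and (4),
$$\mathbb E\big(c-N_n(B)/n\big)_+\to0\qquad\text{for every }c<D(B).\tag{5}$$

**Step 3 (The queries follow the maximizer).** For $\varepsilon>0$, let $\gamma_t$ be the smallest regret at time $t$ among points at distance at least $\varepsilon$ from $x^*_t$. By compactness and uniqueness of the maximizer, $\gamma_t>0$ almost surely. For $u>0$,
$$\mathbb P[\operatorname{dist}(x_t,x^*_t)\ge\varepsilon]\le\mathbb P[\gamma_0\le u]+\mathbb E[r_t]/u.\tag{6}$$
So the time average of the left side tends to $0$, and $q_n\to p^*$ weakly.

**Conclusion.** For closed $B$, (5) gives $p^*(B)\ge\limsup q_n(B)\ge D(B)$, which is (i).

For (ii), combine (3), (4) and Lemma A.1(i) to get $\limsup_n\sup_B(D(B)-q_n(B))\le0$. By Lemma A.1(ii), $(1-\varepsilon)q_n+\varepsilon q^\circ\in\mathcal R$ for large $n$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C. Proof of the Blind-Set Inequality

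In this appendix $W(\theta)\subseteq\mathbb C^G$ is the range of $k_\theta(G,G)$. Expectations are over $a$, and covariances are computed for fixed $a$.

**Step 1 (Enlarging the spectrum).** Put $W_0=W$ and
$$W_{j+1}(\theta)=W_j(\theta)+W_j(\theta-\theta_j).$$
Each $W_j$ takes finitely many values, and translation is continuous in $L^1$. We can therefore choose $\theta_j$, with $\theta_j/2\pi$ irrational, so small that $\lambda\{W_{j+1}\ne W_j\}\le\eta2^{-j-1}$. Thus $\lambda\{W_j\ne W\}\le\eta$ for all $j$. Small translations are used in a related way by Amrein and Berthier (1977).

Let $\mathcal V_j\subseteq\ell^2(G\times\mathbb Z)$ consist of the functions
$$h(\cdot,t)=\int e^{\mathrm it\theta}\hat h(\theta)\,\lambda(d\theta),\qquad\hat h\in L^2,\quad\hat h(\theta)\in W_j(\theta)\text{ a.e.}$$
These spaces are closed, shift-invariant and increasing in $j$. If $h\in\mathcal V_j$ and $s\in\mathbb Z$, then
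$$(x,t)\mapsto(e^{\mathrm i\theta_jt}-e^{\mathrm i\theta_js})\,h(x,t)\quad\text{belongs to }\mathcal V_{j+1}.\tag{7}$$
The factor in (7) vanishes only at $t=s$.

**Step 2 (The blind set).** Define
$$\mathcal N^j_u=\{h\in\mathcal V_j:h(a_s,s)=0\text{ for all }s<u\},$$
$$\mathcal B_t=\{x:h(x,t)\ne0\text{ for some }j,\ u\text{ and }h\in\mathcal N^j_u\}.$$
The projection on $\mathcal N^j_u$ is a strong limit of projections that depend on finitely many $a_s$ with $s<u$. It is therefore a measurable function of $(a_s)_{s<u}$. Since $\mathcal N^j_u$ grows as $u\to-\infty$, the set $\mathcal B_t$ is $\mathcal T$-measurable. It shifts with $a$, and it is empty if $W=0$ almost everywhere.

If $h\in\mathcal N^j_u$ with $u<0$, apply (7) for $s=u,\dots,-1$. The result lies in $\mathcal N^{j-u}_0$, and its value at time $0$ is a nonzero multiple of $h(\cdot,0)$. Hence
$$a_0\in\mathcal B_0\iff\mathcal N^j_0\ne\mathcal N^j_1\text{ for all large }j.\tag{8}$$

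**Step 3 (Proof of (i)).** Let $e_t$ be the residual of $f(a_t,t)$ given $(f(a_s,s))_{s<t}$, normalized to variance one, or zero if the residual vanishes. The nonzero $e_t$ are orthonormal. Put $h(x,t)=\operatorname{Cov}(f(x,t),e_0)$. Stationarity and Bessel's inequality give
$$\mathbb E\sum_t|h(x,t)|^2=\mathbb E\sum_t|\operatorname{Cov}(f(x,0),e_{-t})|^2\le\operatorname{Var}f(x,0).$$
So $h\in\ell^2$ almost surely.

Write the spectral measure of $f$ on $G$ as $F_\theta\,\mu(d\theta)$, where $\mu$ is $\lambda$ plus a singular measure and $F_\theta=k_\theta(G,G)$ for $\lambda$-almost every $\theta$. By the spectral representation,
$$h(\cdot,t)=\int e^{\mathrm it\theta}F_\theta^{1/2}v(\theta)\,\mu(d\theta)\quad\text{for some }v\in L^2(\mu).$$
A measure with square-summable Fourier coefficients has an $L^2$ density with respect to $\lambda$. Here that density must be $F_\theta^{1/2}v(\theta)\in W(\theta)$, so $h\in\mathcal V_0$.

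Finally, $h(a_s,s)=0$ for $s<0$ and $h(a_0,0)=\sqrt{V(a)}$. Thus $V(a)>0$ implies $a_0\in\mathcal B_0$.

**Step 4 (Dimension per unit of time).** Call a random closed subspace of $\ell^2(G\times\mathbb Z)$, or a random bounded operator, *equivariant* if it depends measurably on $a$ and shifts with $a$. For such a subspace, the dimension of Murray and von Neumann (1936) is
$$\operatorname{Dim}\mathcal U=\sum_{x\in G}\mathbb E\|P_{\mathcal U}\delta_{x,0}\|^2.$$
It is monotone, and additive over orthogonal sums. For an equivariant operator $A$,
$$\operatorname{Dim}(\ker A)^\perp=\operatorname{Dim}\overline{\operatorname{range}A}.\tag{9}$$
To see this, let $J$ be the partial isometry in the polar decomposition of $A$. It is equivariant, as the strong limit of $A(A^*A+\varepsilon)^{-1/2}$. The two sides of (9) are
$$\sum_{x,x',t}\mathbb E|\langle J\delta_{x,0},\delta_{x',t}\rangle|^2\quad\text{and}\quad\sum_{x,x',t}\mathbb E|\langle J\delta_{x,-t},\delta_{x',0}\rangle|^2,$$
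which agree by stationarity.

Fix $j$, and let $\mathcal U=\{h\in\mathcal V_j:h(x,t)=0\text{ whenever }x\notin\mathcal B_t\}$. We bound its dimension from both sides.

**Step 5 (Lower bound on the dimension).** By the definition of $\mathcal B_t$, every $\mathcal N^j_u$ lies in $\mathcal U$. Let $\Pi_t$ be the projection on $\mathcal N^j_t\ominus\mathcal N^j_{t+1}$. These projections are mutually orthogonal and have rank at most one. By stationarity,
$$\operatorname{Dim}\mathcal U\ge\sum_{x,t}\mathbb E\|\Pi_t\delta_{x,0}\|^2=\sum_{x,t}\mathbb E\|\Pi_0\delta_{x,-t}\|^2=\mathbb E[\operatorname{tr}\Pi_0]=\mathbb P[\mathcal N^j_0\ne\mathcal N^j_1].\tag{10}$$

**Step 6 (Upper bound on the dimension).** We use the greedy ordering of Edmonds (1970). List $G=\{z_1,\dots,z_K\}$ so that $p_i=\mathbb P[z_i\in\mathcal B_0]$ is nondecreasing, and put $p_0=0$. Let $E^j_i$ be the set of $\theta$ for which $i$ is a pivot of $W_j(\theta)$.

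Let $\mathcal U_i$ consist of the $h\in\mathcal U$ with $h(z_l,\cdot)=0$ for all $l<i$. Projection on $\ell^2(\{z_i\}\times\mathbb Z)$, restricted to $\mathcal U_i$, has kernel $\mathcal U_{i+1}$. Let $\mathcal Y_i$ be its closed range.

Elements of $\mathcal Y_i$ have spectrum in $E^j_i$, and vanish at time $0$ when $z_i\notin\mathcal B_0$. Therefore
$$\|P_{\mathcal Y_i}\delta_{z_i,0}\|^2\le\lambda(E^j_i)\,\mathbf 1\{z_i\in\mathcal B_0\}.$$
By (9),
$$\operatorname{Dim}\mathcal U=\sum_i\operatorname{Dim}\mathcal Y_i\le\sum_i\big(\lambda(E^0_i)+\eta\big)p_i.$$
Counting pivots gives $\sum_{l\ge i}\lambda(E^0_l)=D_G(\{z_i,\dots,z_K\})\le\nu(\{z_i,\dots,z_K\})$. Summation by parts then yields
$$\sum_i\lambda(E^0_i)p_i\le\sum_i(p_i-p_{i-1})\,\nu(\{z_i,\dots,z_K\})=\mathbb E[\nu(\mathcal B_0)].$$
Thus $\operatorname{Dim}\mathcal U\le\mathbb E[\nu(\mathcal B_0)+\eta|\mathcal B_0|]$. Combine this with (10), and let $j\to\infty$ using (8). This proves (ii). ∎

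## Appendix D. Proofs of the Upper Regret Bounds

### D.1 The Remote Past Is Independent of the Driving Noise

The next lemma is due to Pinsker (1960); see also Furstenberg (1967). We include a proof.

**Lemma D.1.** *Let $(a_t,\xi_t)_{t\in\mathbb Z}$ be stationary, with $a_t$ finite-valued and $(\xi_t)$ i.i.d. Then the tail $\mathcal T$ of $a$ is independent of $\xi$.*

*Proof.* Let $\beta_0$ be the indicator of an event in $\mathcal T$, let $\beta_t$ be its shifts, and put $\mathsf h=H(a_0\mid a_{<0})$. Every $\beta_t$ is a function of $a_{\le0}$, so
$$H(a_1^n\mid\beta_1^n)\ge H(a_1^n\mid a_{\le0})=n\mathsf h.$$
Also $H(\beta_t\mid a_1^{t-1})\to0$ by martingale convergence, so $H(a_1^n,\beta_1^n)\le n\mathsf h+o(n)$. Hence $H(\beta_1^n)=o(n)$.

Let $\Xi_t=(\xi_s)_{|s-t|\le\ell}$ and $L=2\ell+1$. The windows $\Xi_L,\dots,\Xi_{NL}$ are independent, so
$$N\,I(\beta_0;\Xi_0)\le\sum_{i\le N}I(\beta_1^{NL};\Xi_{iL})\le I(\beta_1^{NL};\Xi_L,\dots,\Xi_{NL})\le H(\beta_1^{NL})=o(N).$$
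Thus $I(\beta_0;\Xi_0)=0$ for every $\ell$. ∎

### D.2 Proof of Theorem 4.2

**Step 1 (From variance to regret).** This is the probability-matching argument of Russo and Van Roy (2016). Let $\pi_t(x)=\mathbb E[M_x(f_t)\mid\mathcal D_{t-1}]$. The expected reward of the algorithm is $\mathbb E\sum_xM_x(f_t)\mu_{t-1}(x,t)$. Apply Cauchy–Schwarz twice, using $M_x^2\le M_x$:
$$\begin{aligned}\mathbb E[r_t]-\operatorname{loss}(M)&=\sum_x\mathbb E\big[M_x(f_t)\,(f(x,t)-\mu_{t-1}(x,t))\big]\\&\le\sum_x\mathbb E\big[\sqrt{\pi_t(x)}\,\sigma_{t-1}(x,t)\big]\le\sqrt{|G|\,\mathbb E[\sigma^2_{t-1}(x_t,t)]}.\end{aligned}\tag{11}$$
It remains to show that $v_n=\frac1n\sum_{t\le n}\mathbb E[\sigma^2_{t-1}(x_t,t)]\to0$. We show that every subsequence has a further subsequence along which this holds.

**Step 2 (A stationary limit).** Suppose first that $k^{\mathrm r}=0$ and the strict inequalities hold. On $G$, we can realize $f_t=\sum_uC_u\xi_{t-u}$, where the $\xi_t$ are i.i.d. standard Gaussian vectors and the $C_u$ are the Fourier coefficients of $k_\theta(G,G)^{1/2}$.

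Extend the run of length $n$ by a fixed point of $G$ outside $[n]$. Let $\iota$ be uniform on $[n]$ and independent of the run. Let $\mathbb P_n$ be the law of $(x_{\iota+s},\xi_{\iota+s})_{s\in\mathbb Z}$. These laws are tight and share the same $\xi$-marginal. Along a subsequence they converge to a stationary law $\mathbb P$ of $(a_s,\xi_s)$.

Let $\varphi$ depend on finitely many $a_s$ with $s<0$. By the definition of the algorithm,
$$\mathbb E_n[\varphi\,\mathbf 1\{a_0=x\}]=\mathbb E_n[\varphi\,M_x(f_0)].$$
This identity passes to the limit, because $M_x(f_0)$ can be approximated by bounded continuous functions of $\xi$ in $L^1$ of the common marginal. It then extends to all bounded $\varphi(a_{<0})$. By Lemma D.1,
$$\mathbb P[a_0=x\mid\mathcal T]=\mathbb E[M_x(f_0)\mid\mathcal T]=q_M(x).\tag{12}$$

**Step 3 (The blind set is empty).** For small $\eta$, the measure $\nu(x)=q_M(x)-2\eta$ satisfies $\nu(B)\ge D_G(B)$ for all $B$. Since $\mathcal B_0$ is $\mathcal T$-measurable, (12) and Proposition 4.1 give
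$$\mathbb E[q_M(\mathcal B_0)]=\mathbb P[a_0\in\mathcal B_0]\le\mathbb E[q_M(\mathcal B_0)]-\eta\,\mathbb E|\mathcal B_0|.$$
So $\mathcal B_0=\emptyset$ and $V(a)=0$ almost surely.

If instead $D_G(G)=0$, take a limit of the laws of $(x_{\iota+s})_s$ alone. Proposition 4.1 gives $V(a)=0$ directly.

**Step 4 (Back to finite horizons).** Let
$$V_\ell(a)=\min_{c\in\mathbb R^\ell}\Big\{\operatorname{Var}\Big[f(a_0,0)-\sum_{s=1}^\ell c_sf(a_{-s},-s)\Big]+\frac{\|c\|^2}{\ell}\Big\}.$$
This is the prediction error from $\ell$ observations with noise variance $1/\ell$. It is bounded, depends on finitely many coordinates, and decreases to $V(a)$ as $\ell\to\infty$.

Once $\varsigma_n^2\le1/\ell$, we have $v_n\le\mathbb E_n[V_\ell]+\mathcal O(\ell/n)$. Along the subsequence, $\limsup v_n\le\mathbb E[V_\ell]$, which tends to $0$ as $\ell\to\infty$. ∎

### D.3 Proof of Theorem 4.3

If $D(\mathcal S)>1$, then $\mathcal R$ is empty and $\mathfrak s(\sigma_0)\ge\mathfrak s>0$ by Theorem 3.1, so all three statements fail.

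Let $D(\mathcal S)<1$. Then (c) implies (a) by monotonicity, and (a) implies (b) by Theorem 3.1. The claim about Thompson sampling is a case of Theorem 4.2. It remains to show that (b) implies (c).

**Step 1 (Finitely supported laws).** Fix $q\in\mathcal R$ and $\varepsilon\in(0,1)$. Take $\mathcal F$, $m$, $Z$, $q^\circ$ and $\delta$ from Lemma A.1 and its proof. Draw $X_1,\dots,X_N$ independently from $q$, with empirical law $\hat q$. For $I\subseteq[N]$ with $|I|\le m$, put
$$L_I=\{w\in\mathcal F:w(X_i)=0\text{ for }i\in I\},\qquad B_I=\{x:w(x)\ne0\text{ for some }w\in L_I\}.$$
Apply Hoeffding's inequality conditionally on $(X_i)_{i\in I}$, and take a union bound over the at most $(N+1)^m$ sets $I$. With probability tending to one, $\hat q(B_I)\ge q(B_I)-\delta$ for all $I$. Fix such a sample with $\hat q$ within $\varepsilon$ of $q$ in the Prokhorov metric, and let $G=Z\cup\{X_1,\dots,X_N\}$.

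Let $B\subseteq G$. Among the sample points outside $B$, at most $m$ impose the same linear constraints on $\mathcal F$ as all of them. Let $I$ index these. No sample point outside $B$ lies in $B_I$. Moreover, every $w\in W(\theta)$ that vanishes on $G\setminus B$ lies in $L_I$, so it vanishes outside $B_I$. Hence
$$\hat q(B)\ge\hat q(B_I)\ge D(B_I)-\delta\ge D_G(B)-\delta.$$
The law $q'=(1-\varepsilon)\hat q+\varepsilon q^\circ$ charges every point of $G$. By Lemma A.1(ii), $q'(B)>D_G(B)$ for all nonempty $B\subseteq G$.

**Step 2 (Rules with small loss).** If $p^*\in\overline{\mathcal R}$, Step 1 gives such laws $q'_j$, on finite sets $G_j$, that converge weakly to $p^*$. We can couple $X'_j\sim q'_j$ with $f_0$ so that $\operatorname{dist}(X'_j,x^*_0)\to0$ in probability.

Let $M^j$ be the conditional law of $X'_j$ given $f_0$ on $G_j$. This rule has query law $q'_j$. Its loss is $\mathbb E[f_0(x^*_0)-f_0(X'_j)]$, which tends to $0$ by continuity and dominated convergence. Theorem 4.2 with $\varsigma_n=1/n$ gives $\lim_{\sigma_0\to0}\mathfrak s(\sigma_0)\le\operatorname{loss}(M^j)$ for every $j$. This proves (c). ∎

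## Appendix E. Proofs for Grids

### E.1 Proof of Corollary 5.1

Part (i) follows from Theorem 4.2 and part (ii) from Theorem 4.3.

For (iii), write $f_t=\zeta\cos\omega t+\zeta'\sin\omega t+g_t$, where $\zeta,\zeta',g$ are independent, $g$ is stationary, and $\zeta,\zeta'$ are nondegenerate Gaussian vectors. The sequence $\omega t$ equidistributes in a closed subgroup of the circle. So there is a phase $\phi$ for which the limiting distribution of $\cos(\omega t-\phi)$ has no atom at $0$.

Fix distinct points $z_1,z_2,z_3$ and let $v=\delta_{z_1}-\delta_{z_2}$. Let $\mathcal A$ be the event that $\zeta$ and $\zeta'$ are within $1/2$ of $Lv\cos\phi$ and $Lv\sin\phi$ in sup norm. It has positive probability. On $\mathcal A$, the point $z_3$ can be optimal only if
$$L|\cos(\omega t-\phi)|\le2+2\|g_t\|_\infty.$$
For large $L$ and all large $n$, the expected frequency of $\{x^*_t=z_3\}$ given $\mathcal A$ is therefore at most $b/2$. By (6), a no-regret algorithm would have $\mathbb E[N_n(\{z_3\})/n\mid\mathcal A]\le b/2+o(1)$. This contradicts (5), since $D(\{z_3\})=b$. ∎

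### E.2 Exponential Prediction from Irregular Samples

The following lemma is a quantitative form of the classical bound on the density of zeros of functions of exponential type (Levinson, 1940).

**Lemma E.1.** *For $0<b<b_0<1$ there are $\eta,c>0$ with the following property. Let $X$ be a stationary Gaussian sequence with unit variance and spectrum in $[-\pi b,\pi b]$. If $\Lambda\subseteq[n]$ satisfies $|\Lambda\cap[1,r]|\ge b_0r$ for all real $r\in[\eta n,n]$, then*
$$\operatorname{Var}[X_0\mid X_{-u},\ u\in\Lambda]\le e^{-2cn}.$$

*Proof.* Suppose the variance is positive, and let $e$ be the normalized residual. By the spectral representation, $u\mapsto\operatorname{Cov}(X_{-u},e)$ extends to an entire function $F$ with $|F(z)|\le\exp(\pi b|\operatorname{Im}z|)$. It vanishes on $\Lambda$, and $F(0)^2$ is the variance to be bounded.

For $\kappa\in(0,1)$, consider the disk with diameter $(-\kappa,1)$. On that diameter, its Green function with pole at $0$ is
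$$\Gamma(x)=\log\frac{2\kappa+(1-\kappa)x}{(1+\kappa)|x|}.$$
Dilate the disk by $n$. Apply the Poisson–Jensen formula to $\log|F|$, and to $\pi|\operatorname{Im}z|$, whose Riesz measure is Lebesgue measure on $\mathbb R$. Comparing the boundary terms gives
$$\log|F(0)|\le bn\int_{-\kappa}^1\Gamma-\sum_{u\in\Lambda}\Gamma(u/n).$$
The function $\Gamma$ decreases on $(0,1]$ to $\Gamma(1)=0$. Therefore
$$\sum_{u\in\Lambda}\Gamma(u/n)=\int_0^1|\Lambda\cap[1,nx]|\,(-\Gamma'(x))\,dx\ge b_0n\int_\eta^1x\,(-\Gamma'(x))\,dx\ge b_0n\int_\eta^1\Gamma.$$

Now $\int_{-\kappa}^0\Gamma\le\kappa(1+\log2)$. On $(0,1)$, $\Gamma(x)/\kappa\to2(1-x)/x$ as $\kappa\to0$, so $\kappa^{-1}\int_0^1\Gamma\to\infty$ by Fatou's lemma. We can thus choose $\kappa$, and then $\eta$, so that $c=b_0\int_\eta^1\Gamma-b\int_{-\kappa}^1\Gamma>0$. ∎

### E.3 Proof of Theorem 5.2

Here $b=\min(1,2\tau\Delta)$. In case (i), $b>p^*_{\min}$ and Theorem 3.1 applies. In case (ii), fix
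$$b<b_0<b_1<b_2<b_3<p^*_{\min}$$
and a point $x$. Let $\eta$ be given by Lemma E.1.

**Step 1 (The point is optimal regularly).** For large $L$, the Lipschitz function
$$\chi(v)=\min\Big(1,\ L\big(v_x-\max_{x'\ne x}v_{x'}\big)_+\Big)$$
satisfies $\mathbb E[\chi(f_0)]>b_3$ and $\chi(f_t)\le\mathbf 1\{x^*_t=x\}$. Its sum over a block of $\ell$ consecutive times is $\mathcal O(\sqrt\ell)$-Lipschitz. The covariance matrix of $f$ on the block has norm at most $K\sup s_\Delta$.

Call the block *bad* if $x$ is optimal fewer than $b_3\ell$ times in it. By Gaussian concentration, a block is bad with probability at most $e^{-c_1\ell}$, for some $c_1>0$.

**Step 2 (The point is queried regularly).** Fix integers $r\le n$. Put $\ell=\lceil\sqrt n\rceil$, $\varepsilon=\min(c_1,(b_3-b_2)/5)$ and $\alpha=\varepsilon/\ell$. Define
$$Q_t=\sum_{n-r<s\le t}\big(b_2-\mathbf 1\{x_s=x\}\big),\qquad Y_t=b_2-\mathbf 1\{x^*_t=x\}.$$
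Given $\mathcal D_{t-1}$, the points $x_t$ and $x^*_t$ have the same law. Hence
$$\mathbb E[e^{\alpha Q_t}-e^{\alpha Q_{t-1}}]=\mathbb E[e^{\alpha Q_{t-1}}(e^{\alpha Y_t}-1)].$$
On a block $(u,u+\ell]$, we have $|e^{\alpha(Q_{t-1}-Q_u)}-1|\le2\varepsilon$ and $|e^{\alpha Y_t}-1-\alpha Y_t|\le\alpha^2$. It follows that, pathwise,
$$\sum_{t=u+1}^{u+\ell}e^{\alpha Q_{t-1}}(e^{\alpha Y_t}-1)\le\alpha e^{\alpha Q_u}\Big(\sum_{t=u+1}^{u+\ell}Y_t+5\varepsilon\ell\Big).$$
The right side is nonpositive unless the block is bad, and it never exceeds $e^{\varepsilon\sqrt n}$. By Step 1, each block adds at most $1$ to $\mathbb E[e^{\alpha Q}]$. A final incomplete block multiplies it by at most $e^\varepsilon$. Thus $\mathbb E[e^{\alpha Q_n}]\le e\,(1+\sqrt n)$.

By Markov's inequality, the probability that $x$ is queried fewer than $b_1r$ times in the last $r$ steps is at most
$$e\,(1+\sqrt n)\exp\big(-\varepsilon(b_2-b_1)r/\ell\big).$$

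**Conclusion.** Take a union bound over $x$ and over $\lfloor\eta n\rfloor\le r\le n$. Since $b_1\lfloor r\rfloor\ge b_0r$ for large $r$, all the sets $\Lambda_x=\{u\in[n]:x_{n+1-u}=x\}$ satisfy the hypothesis of Lemma E.1, except with probability $Ce^{-c'\sqrt n}$.

On that event, $\sigma^2_n(x,n+1)\le e^{-2cn}$ for all $x$. Elsewhere this variance is at most $1$. Inequality (11), with zero loss, gives $\mathbb E[r_{n+1}]\le C'e^{-c''\sqrt n}$.

Finally, the gap between the two largest values of $f_n$ is at most $u$ with probability $\mathcal O(u)$. Taking $u=\sqrt{\mathbb E[r_n]}$ in (6) shows that $\mathbb P[x_n\ne x^*_n]$ is summable. The Borel–Cantelli lemma completes the proof. ∎
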